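# The Intermixed Method for Split Monotone Variational Inclusions with Nonexpansive Couplings: An Exact Criterion on Nonincreasing Weights for Semialgebraic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the intermixed algorithm of Sriprad and Srisawat for two split monotone variational inclusion problems and two finite families of variational inequalities, with step sizes bounded away from zero. We replace its two contractions by Lipschitz mappings whose constants have product at most 1, so that the solution need not be unique. Let the weights $\alpha_n$ be nonincreasing, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and put $\tau=\inf\{s>0:\sum\alpha_n^s<\infty\}$. When the other parameters are constant, we prove that the algorithm converges for all semialgebraic data with a nonempty bounded solution set if and only if $\tau=1$ or $\tau=\infty$. If unbounded solution sets are allowed, the criterion is $\tau=1$. In Hilbert spaces, for solvable problems with a polynomial error bound, $\tau=1$ gives weak convergence, and strong convergence if the coupling is demicompact. The strong convergence theorem for contractions is recovered as a corollary. We apply the results to split convex minimization and split feasibility problems.

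## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ is nonempty, closed and convex, and $T:H_1\to H_2$ is bounded and linear. A mapping $B$ is *$\beta$-inverse strongly monotone* ($\beta$-ism), where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$. We write
$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \text{for all } y\in C\}.$$
The metric projection onto $C$ is $P_C$, and $J^M_\lambda=(I+\lambda M)^{-1}$ is the resolvent of a maximal monotone operator $M$.

The split monotone variational inclusion problem (SMVI) of Moudafi [1] asks for $x\in H_1$ with
$$0\in A_1x+M_1x,\qquad 0\in A_2Tx+M_2Tx. \tag{1}$$
Here $M_i$ is maximal monotone and $A_i$ is $\kappa_i$-ism on $H_i$. Let $\Omega$ be its solution set. When $\Omega\neq\emptyset$, Moudafi obtained weak convergence by iterating
$$G=J^{M_1}_{\lambda_1}(I-\lambda_1A_1)\Big(I-\gamma T^*\big(I-J^{M_2}_{\lambda_2}(I-\lambda_2A_2)\big)T\Big), \tag{2}$$
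where $0<\lambda_i<2\kappa_i$, $\gamma>0$ and $\gamma\|T\|^2<1$.

Intermixed algorithms, in which two sequences anchor each other, go back to Yao, Kang and Li [2]. Sriprad and Srisawat [3] applied the idea to the following data. For each label $\nu\in\{x,y\}$, take a problem (1) with solution set $\Omega^\nu$ and mapping $G^\nu$ as in (2). Take also $\beta^\nu$-ism mappings $B^\nu_1,\dots,B^\nu_N$ on $H_1$ and positive numbers $a^\nu_i$ with $\sum_i a_i^\nu=1$. Put
$$B^\nu=\sum_{i=1}^Na_i^\nu B_i^\nu,\qquad \mathcal F^\nu=\Omega^\nu\cap\bigcap_{i=1}^NVI(C,B_i^\nu),$$
and assume that $\mathcal F^\nu\ne\emptyset$. Let $f,g:H_1\to H_1$ have Lipschitz constants $\rho_f,\rho_g$.

*Algorithm 1* (see [3]). Starting from $x_1,y_1\in H_1$, compute
$$\begin{cases}x_{n+1}=\delta_nx_n+\sigma_nP_C(I-\mu_n^xB^x)x_n+\eta_n\big(\alpha_nf(y_n)+(1-\alpha_n)G^xx_n\big),\\ y_{n+1}=\delta_ny_n+\sigma_nP_C(I-\mu_n^yB^y)y_n+\eta_n\big(\alpha_ng(x_n)+(1-\alpha_n)G^yy_n\big).\end{cases} \tag{3}$$

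Its target is the set
$$\mathcal S=\{(x,y):x=P_{\mathcal F^x}f(y),\ y=P_{\mathcal F^y}g(x)\}.$$
We use two conditions on the parameters.

- **(C1)** $\delta_n+\sigma_n+\eta_n=1$, and there is $a>0$ with $\delta_n,\sigma_n,\eta_n\ge a$ and $a\le\mu_n^\nu\le2\beta^\nu$.
- **(C2)** $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Theorem 2 of [3] asserts strong convergence to the unique point of $\mathcal S$ when $\rho_f,\rho_g<1$. It assumes (C1), (C2), bounded variation of $\delta_n,\sigma_n,\alpha_n$, and $\sum\mu_n^\nu<\infty$. The last assumption contradicts the lower bound in (C1). We keep the lower bound, because the conclusion fails for summable steps (Example 1).

When $\rho_f\rho_g=1$, finding a point of $\mathcal S$ is a hierarchical fixed point problem in the sense of Moudafi and Maingé [4]. For instance, $f=g=I$ asks for a nearest pair of points of $\mathcal F^x$ and $\mathcal F^y$. The closest results on hierarchical problems are of two kinds.

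The first kind allows general weights and shows, in finite dimension, that the distance to a bounded solution set tends to zero. See Ogura and Yamada [5] and Cabot [6]. This does not imply that the iterates converge.

The second kind assumes the summability condition of Attouch and Czarnecki [7], or a Hölder error bound with weights matched to its exponent. For a convex objective at the upper level, this gives weak convergence of the iterates; see Boţ, Chenchene, Csetnek and Hulett [8] and Boţ, Chenchene and Hulett [9]. For a monotone operator at the upper level, weak convergence of averages is proved in [7, 10, 11].

**Question.** For which weights does Algorithm 1 still converge when $\rho_f\rho_g=1$, if neither uniqueness nor the exponent of an error bound is known?

Without a regularity assumption, no weights work for all data (Example 3). We answer the question for semialgebraic data and nonincreasing weights, in terms of
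$$\tau=\inf\Big\{s>0:\sum_n\alpha_n^s<\infty\Big\}\in[1,\infty],\qquad\inf\emptyset=\infty .$$
When the other parameters are constant, convergence holds for all such data with $\mathcal S$ nonempty and bounded exactly when $\tau\in\{1,\infty\}$. Thus $1/n$ and $1/\log(n+2)$ always work on this class, whereas each $n^{-r}$ with $0<r<1$ fails on some problem in $\mathbb R^3$.

To our knowledge, this criterion is new, as are the convergence result for $\tau=\infty$ and the counterexamples for $1<\tau<\infty$. The case $\tau=1$, which we treat in Hilbert spaces, builds on the summability mechanism of [7]. It gives convergence of the iterates themselves, although neither level need be a minimization problem.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and the fixed point set of $S$ by $\operatorname{Fix}S$.

**Lemma 1** (see [12]). *Let $S$ be a nonexpansive self-mapping of a Hilbert space.*

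1. *$I-S$ is $\frac12$-ism.*
2. *If $w_j\rightharpoonup w$ and $(I-S)w_j\to v$, then $(I-S)w=v$.*
3. *If $0<a<1$ and $W=aI+(1-a)S$, then*
$$\|Wz-Wq\|^2\le\|z-q\|^2-a\|(z-Wz)-(q-Wq)\|^2.$$

**Lemma 2** (see [12]).

1. *If nonnegative sequences satisfy $s_{n+1}\le s_n-r_n+\varepsilon_n$ and $\sum\varepsilon_n<\infty$, then $s_n$ converges and $\sum r_n<\infty$.*
2. *(Opial) Let $Z$ be a nonempty subset of a Hilbert space. If $\|z_n-p\|$ converges for each $p\in Z$ and all weak sequential cluster points of $\{z_n\}$ lie in $Z$, then $\{z_n\}$ converges weakly to a point of $Z$.*

**Lemma 3** (see [3, Lemmas 2, 3, 6 and 7]). *Let $\mathcal F^\nu\neq\emptyset$ and $0<\mu\le2\beta^\nu$. Then $G^\nu$ and $P_C(I-\mu B^\nu)$ are nonexpansive, with fixed point sets $\Omega^\nu$ and $\bigcap_iVI(C,B_i^\nu)$, respectively.*

Nonexpansiveness at the endpoint $\mu=2\beta^\nu$ follows by continuity.

**Lemma 4.** *For all $x,v\in H_1$, the function $\mu\mapsto\|x-P_C(x-\mu v)\|$ is nondecreasing on $(0,\infty)$.*

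*Proof.* The point $c_\mu=P_C(x-\mu v)$ minimizes $\langle v,c\rangle+\|c-x\|^2/(2\mu)$ over $C$. Adding the minimality inequalities for $\mu<\mu'$ gives $(1/\mu-1/\mu')(\|c_\mu-x\|^2-\|c_{\mu'}-x\|^2)\le0$. ∎

**Definition 1** (see [13]). A mapping $\Phi$ is *demicompact* if every bounded sequence $\{w_j\}$ for which $w_j-\Phi w_j$ converges strongly has a strongly convergent subsequence.

**Definition 2.** A subset of a Euclidean space is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. The *data are semialgebraic* if $H_1,H_2$ are finite dimensional and $C,f,g$ and all $A_i^\nu,M_i^\nu,B_i^\nu$ are semialgebraic.

By the Tarski–Seidenberg theorem, sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers the projections, resolvents, distances and minima used below.

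**Lemma 5** (see [14, 15]). *Let $t_0>0$.*

1. *If a semialgebraic set $Z\subseteq(0,t_0]\times\mathbb R^d$ has a nonempty fibre over each $t$, there is a semialgebraic curve $q$ with $(t,q(t))\in Z$ for all $t$.*
2. *A semialgebraic function $\omega:(0,t_0]\to\mathbb R$ is monotone near $0$. Either it vanishes identically near $0$, or $|\omega(t)|\ge t^k$ near $0$ for some integer $k\ge1$.*

Applying part 2 to each coordinate shows that a bounded semialgebraic curve $q$ has a limit $q(0+)$, and that
$$\sum_n\|q(t_{n+1})-q(t_n)\|<\infty \tag{4}$$
for every nonincreasing sequence $t_n\to0$ in its domain.

The next lemma is a form of the Łojasiewicz inequality.

**Lemma 6.** *Let $R:\mathbb R^d\to[0,\infty)$ be continuous and semialgebraic, with nonempty zero set $\mathcal F$. There are $c>0$ and $k\ge1$ such that*
$$R(z)\ge c\min\Big\{\operatorname{dist}(z,\mathcal F),\frac1{1+\|z\|}\Big\}^k\quad\text{for all }z. \tag{5}$$

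*Proof.* For $0<t\le1$, let
$$\omega(t)=\min\big(\{1\}\cup\{R(z):\|z\|\le1/t,\ \operatorname{dist}(z,\mathcal F)\ge t\}\big).$$
This function is semialgebraic and nondecreasing, and it is positive by compactness. By Lemma 5, $\omega(t)\ge ct^k$ on $(0,1]$ for suitable $c,k$. For $z\notin\mathcal F$, take $t$ equal to the minimum in (5). ∎

We now prove the tool for very slowly decreasing weights. Comparison with a path of finite length is an idea used by Attouch and Cominetti [16], and semialgebraicity is used in a related way for sweeping processes in [17]. Here we show that a path of exact fixed points can be found arbitrarily close to the cluster set of the iterates.

**Lemma 7.** *Let $0<a<1$. For $0<t\le1$, let $W_t=aI+(1-a)S_t$, where $S_t$ is nonexpansive on a Euclidean space and $(t,z)\mapsto W_tz$ is semialgebraic. Let $\{\alpha_n\}\subset(0,1]$ be nonincreasing, with $\alpha_n\to0$ and $\tau=\infty$. If a sequence satisfying $z_{n+1}=W_{\alpha_n}z_n$ is bounded, then it converges, and $W_t$ has a fixed point for every small $t$.*

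*Proof.* Let $K$ be a closed ball containing $\{z_n\}$. By Brouwer's theorem and Lemma 5, there is a semialgebraic curve $q(t)\in K$ with $q(t)=P_KW_tq(t)$. Put $q_n=q(\alpha_n)$ and $v_n=q_n-W_{\alpha_n}q_n$. Since $z_{n+1}\in K$, firm nonexpansiveness of $P_K$ and Lemma 1(3) give
$$\begin{aligned}\|z_{n+1}-q_n\|^2&\le\|W_{\alpha_n}z_n-W_{\alpha_n}q_n\|^2-\|v_n\|^2\\&\le\|z_n-q_n\|^2-a\|z_n-z_{n+1}-v_n\|^2-\|v_n\|^2\\&\le\|z_n-q_n\|^2-\tfrac a2\|z_n-z_{n+1}\|^2.\end{aligned}$$
Replacing $q_n$ by $q_{n+1}$ on the left changes that side by at most $2\operatorname{diam}(K)\|q_{n+1}-q_n\|$. Hence (4) and Lemma 2 yield
$$\sum_n\|z_n-W_{\alpha_n}z_n\|^2<\infty. \tag{6}$$

Let $\Lambda$ be the compact set of cluster points of $\{z_n\}$, and let $\varepsilon>0$. Choose a finite union $Y$ of closed balls of radius $\varepsilon$, centred in $\Lambda$, whose interior contains $\Lambda$. Then $z_n\in Y$ for large $n$.

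By (6), the semialgebraic function $\omega(t)=\min_{z\in Y}\|z-W_tz\|^2$ satisfies $\sum\omega(\alpha_n)<\infty$. Since $\sum\alpha_n^k=\infty$ for every $k$, Lemma 5 forces $\omega=0$ near $0$. So for small $t$ there is a semialgebraic curve $p(t)\in Y\cap\operatorname{Fix}W_t$. For large $n$,
$$\|z_{n+1}-p(\alpha_{n+1})\|\le\|z_n-p(\alpha_n)\|+\|p(\alpha_{n+1})-p(\alpha_n)\|.$$
By (4) and Lemma 2, $\|z_n-p(0+)\|$ converges. Its limit is at most $\varepsilon$, because $p(0+)\in Y$ lies within $\varepsilon$ of a cluster point. Thus $\operatorname{diam}\Lambda\le2\varepsilon$. As $\varepsilon$ was arbitrary, $\{z_n\}$ converges. ∎

## 3. Main Results

From now on, the data are as in Section 1, with $\mathcal F^x,\mathcal F^y\ne\emptyset$ and
$$\rho_f\rho_g\le1 .$$
Choose $\rho>0$ with $\rho_f\le\rho$ and $\rho\rho_g\le1$, both inequalities being strict if $\rho_f\rho_g<1$. Give $\mathcal H=H_1\times H_1$ the Hilbert norm $\|(x,y)\|^2=\|x\|^2+\rho^2\|y\|^2$. Then
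$$\Phi(x,y)=(f(y),g(x))$$
has Lipschitz constant $\max\{\rho_f/\rho,\rho\rho_g\}\le1$. It is demicompact if $\rho_f\rho_g<1$, if $\dim H_1<\infty$, or if one of $f,g$ maps bounded sets to relatively compact sets.

Put $\mathcal F=\mathcal F^x\times\mathcal F^y$. For $z=(x,y)$, define
$$Gz=(G^xx,G^yy),\qquad Uz=\big(P_C(I-aB^x)x,\ P_C(I-aB^y)y\big),$$
$$R(z)=\big(\|z-Uz\|^2+\|z-Gz\|^2\big)^{1/2},$$
with $a$ as in (C1). By Lemma 3, $\mathcal F$ is closed and convex and is the zero set of $R$. We say that the *polynomial error bound* holds if $R$ satisfies (5) on $\mathcal H$ for some $c>0$ and $k\ge1$. By Lemma 6, this is automatic for semialgebraic data.

**Theorem 1.** *Assume (C1), (C2) and $\mathcal S\ne\emptyset$. Let $z_n=(x_n,y_n)$ be generated by (3).*

1. *If $\Phi$ is demicompact and $\mathcal S$ is bounded, then $\operatorname{dist}(z_n,\mathcal S)\to0$.*
2. *Suppose that the polynomial error bound holds, $\{\alpha_n\}$ is nonincreasing, and $\tau=1$. Then $\{z_n\}$ converges weakly to a point of $\mathcal S$. The convergence is strong if $\Phi$ is demicompact.*
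3. *Suppose that the data are semialgebraic, $\mathcal S$ is bounded, $\{\alpha_n\}$ is nonincreasing, $\tau=\infty$, and $\delta_n,\sigma_n,\eta_n,\mu_n^x,\mu_n^y$ do not depend on $n$. Then $\{z_n\}$ converges to a point of $\mathcal S$.*

*Proof.* The argument has six steps.

*Step 1. A test for membership in $\mathcal S$.* Put $D=I-\Phi$, which is $\frac12$-ism. The set $\mathcal S=\operatorname{Fix}(P_{\mathcal F}\Phi)=VI(\mathcal F,D)$ is closed and convex.

For $p,p'\in\mathcal S$, adding the two variational inequalities gives $\langle Dp-Dp',p-p'\rangle\le0$. Hence $Dp=Dp'$, and then $\langle Dp,p-p'\rangle=0$. Therefore
$$b=Dp,\qquad\ell(z)=\langle b,z-p\rangle,\qquad\Psi(z)=\tfrac12\|Dz-b\|^2+2\ell(z)$$
do not depend on $p\in\mathcal S$, and $\ell\ge0$ on $\mathcal F$. We claim that
$$w_j\rightharpoonup w,\quad R(w_j)\to0,\quad\limsup_j\Psi(w_j)\le0\quad\Longrightarrow\quad w\in\mathcal S,\quad Dw_j\to b. \tag{7}$$
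Indeed, Lemma 1(2) gives $w\in\mathcal F$, so $\ell(w_j)\to\ell(w)\ge0$. It follows that $Dw_j\to b$ and $\ell(w)=0$. Lemma 1(2) now gives $Dw=b$. Hence $\langle Dw,q-w\rangle=\ell(q)\ge0$ for all $q\in\mathcal F$, which proves (7).

*Step 2. The basic estimates.* Define $U_n$ like $U$, with the steps $\mu_n^x,\mu_n^y$ in place of $a$. Put $e_n=\eta_n\alpha_n$ and $\eta_n'=\eta_n(1-\alpha_n)$, so that $a\alpha_n\le e_n\le\alpha_n$. Then $z_{n+1}=W_nz_n$, where
$$W_n=\delta_nI+\sigma_nU_n+\eta_n'G+e_n\Phi$$
is nonexpansive. For $q\in\mathcal F$ we have $W_nq=q-e_nDq$, so
$$\|W_nz-q\|\le\|z-q\|+e_n\|Dq\|. \tag{8}$$

Let $n$ be so large that $\alpha_n\le a/8$. Fix $z\in\mathcal H$ and $p\in\mathcal S$, and put
$$v=\sigma_n(z-U_nz)+\eta_n'(z-Gz),\qquad Q=\sigma_n\|z-U_nz\|^2+\eta_n'\|z-Gz\|^2.$$
Then $W_nz=z-v-e_nDz$. Lemma 1(1) gives $2\langle v,z-p\rangle\ge Q$, and Lemma 4 gives $Q\ge\frac a2R(z)^2$. By the Cauchy–Schwarz inequality, $\|v\|^2\le(1-a)Q$, and so
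$$\|v+e_nDz\|^2\le\frac{\|v\|^2}{1-a/2}+\frac2ae_n^2\|Dz\|^2\le\Big(1-\frac a2\Big)Q+\frac2ae_n^2\|Dz\|^2 .$$
With $\kappa=a^2/4$, we obtain
$$\|W_nz-p\|^2\le\|z-p\|^2-\kappa R(z)^2-2e_n\langle Dz,z-p\rangle+\frac2ae_n^2\|Dz\|^2.$$
Now use $\langle Dz,z-p\rangle\ge\frac12\|Dz-b\|^2+\ell(z)$, together with $\|Dz\|^2\le2\|Dz-b\|^2+2\|b\|^2$ and $4e_n/a\le\frac12$. With $L=4\|b\|^2/a$, this gives
$$\|W_nz-p\|^2\le\|z-p\|^2-\kappa R(z)^2-e_n\Psi(z)+Le_n^2. \tag{9}$$

*Step 3. Proof of part 1.* This is a Hilbert space counterpart of the distance results in [5, 6]. Fix $r>0$. We claim that there is $c_r>0$ such that, for all large $n$,
$$\|W_nw-P_{\mathcal S}w\|^2\le r^2-c_re_n\quad\text{whenever }\operatorname{dist}(w,\mathcal S)=r. \tag{10}$$
Otherwise, (9) provides $n_j\to\infty$ and points $w_j$ at distance $r$ from $\mathcal S$ with
$$\kappa R(w_j)^2+e_{n_j}\Psi(w_j)<e_{n_j}(Le_{n_j}+1/j).$$
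In particular, $e_{n_j}>0$. The sequences $\{w_j\}$ and $\{\Psi(w_j)\}$ are bounded, so $R(w_j)\to0$ and $\limsup\Psi(w_j)\le0$. By weak compactness, (7) and demicompactness, a subsequence converges strongly to a point of $\mathcal S$. This contradiction proves (10).

Put $d_n=\operatorname{dist}(z_n,\mathcal S)$. Suppose that $n$ is large and $d_n\ge r$. Let $p=P_{\mathcal S}z_n$ and $w=p+r(z_n-p)/d_n$. Then $P_{\mathcal S}w=p$, and (10) gives
$$d_{n+1}\le\|z_n-w\|+\|W_nw-p\|\le d_n-\frac{c_r}{2r}e_n .$$
Since $\sum e_n=\infty$, there are arbitrarily large $m$ with $d_m<r$. By (8), we always have $d_{n+1}\le d_n+e_n\|b\|$. For such an $m$, induction gives $d_n\le r+\|b\|\sup_{j\ge m}e_j$ for all $n\ge m$. Hence $\limsup d_n\le r$, and part 1 follows.

*Step 4. Summability under the assumptions of part 2.* For $s>1$, monotonicity gives $n\alpha_n^s\le\sum_j\alpha_j^s<\infty$. Consequently $n=O(\alpha_n^{-2})$, and $\sum_{j\le n}\alpha_j=O(n^\varepsilon)$ for every $\varepsilon>0$. By (8),
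$$1+\|z_n\|=O(\alpha_n^{-\varepsilon})\quad\text{for every }\varepsilon>0. \tag{11}$$
Take $c,k$ from (5), and put $\theta=1/(4k)$ and $\ell^-=\max\{-\ell,0\}$. We claim that, for large $n$,
$$4e_n\ell^-(z_n)\le\tfrac\kappa2R(z_n)^2+4\|b\|\alpha_n^{1+\theta}. \tag{12}$$
If $\operatorname{dist}(z_n,\mathcal F)\le\alpha_n^\theta$, this follows from $\ell^-(z)\le\|b\|\operatorname{dist}(z,\mathcal F)$. Otherwise, (5) and (11) give $R(z_n)^2\ge c^2\alpha_n^{1/2}$ for large $n$, whereas $e_n\ell^-(z_n)=O(\alpha_n^{3/4})$ by (11). This proves (12).

Put $\Theta_n=\frac12\|Dz_n-b\|^2+2|\ell(z_n)|$, so that $\Psi(z_n)=\Theta_n-4\ell^-(z_n)$. By (9) and (12), for $p\in\mathcal S$ and large $n$,
$$\|z_{n+1}-p\|^2\le\|z_n-p\|^2-\tfrac\kappa2R(z_n)^2-e_n\Theta_n+4\|b\|\alpha_n^{1+\theta}+L\alpha_n^2 .$$
The last two terms are summable because $\tau=1$. By Lemma 2,
$$\lim_n\|z_n-p\|\text{ exists for all }p\in\mathcal S,\qquad R(z_n)\to0,\qquad\sum_ne_n\Theta_n<\infty. \tag{13}$$

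*Step 5. Proof of part 2.* By (13), $\{z_n\}$ is bounded. Suppose that $z_{n_j}\rightharpoonup q$. Then $q\in\mathcal F$ by Lemma 1(2). To show that $q\in\mathcal S$, we look ahead to a better iterate, in the spirit of arguments for unrestricted products [18].

Choose $\varepsilon_j>0$ with $\varepsilon_j\to0$ and $\varepsilon_j^2\ge\sum_{n\ge n_j}e_n\Theta_n$. Let $m_j$ be the first index $m\ge n_j$ with $\Theta_m\le\varepsilon_j$. It exists because $\sum e_n=\infty$. By its minimality, $\sum_{n_j\le n<m_j}e_n\le\varepsilon_j$. Hence (8) gives
$$\|z_{m_j}-q\|\le\|z_{n_j}-q\|+\varepsilon_j\|Dq\|. \tag{14}$$
Pass to a subsequence with $z_{m_j}\rightharpoonup p$. By (7), $p\in\mathcal S$ and $Dz_{m_j}\to b$. Let $\xi=\lim_n\|z_n-p\|^2$. Expanding the squares, we find
$$\|z_{m_j}-q\|^2\to\xi+\|p-q\|^2,\qquad\|z_{n_j}-q\|^2\to\xi-\|p-q\|^2 .$$
So (14) forces $q=p\in\mathcal S$. Opial's lemma gives weak convergence. If $\Phi$ is demicompact, a subsequence of $\{z_{m_j}\}$ converges strongly to $p$. Then $\xi=0$ and $z_n\to p$.

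*Step 6. Proof of part 3.* By part 1, $\{z_n\}$ is bounded and its cluster points lie in $\mathcal S$. Write $\delta,\sigma,\eta$ for the constant coefficients. The family
$$\delta I+\sigma U_1+\eta\big(t\Phi+(1-t)G\big),\qquad 0<t\le1,$$
satisfies the hypotheses of Lemma 7. Hence $\{z_n\}$ converges. ∎

The theorem of [3], with its step size condition corrected as in Section 1, is contained in the following special case. No bounded variation is required.

**Corollary 1.** *Let $H_1,H_2$ be arbitrary real Hilbert spaces. If $\rho_f\rho_g<1$ and (C1), (C2) hold, then $(x_n,y_n)$ converges strongly to the unique point of $\mathcal S$.*

*Proof.* The mapping $\Phi$ is a contraction, so it is demicompact and $P_{\mathcal F}\Phi$ has exactly one fixed point. Apply Theorem 1(1). ∎

We next show that the gap between $\tau=1$ and $\tau=\infty$ cannot be filled.

**Theorem 2.** *Fix positive constants $\delta,\sigma,\eta,\mu^x,\mu^y$ with $\delta+\sigma+\eta=1$, and use them as the parameters in (3). Let $\{\alpha_n\}$ be nonincreasing and satisfy (C2). Consider all semialgebraic data with $\rho_f\rho_g\le1$, $\mu^\nu\le2\beta^\nu$ and $\mathcal S\neq\emptyset$.*

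1. *Algorithm 1 converges from every starting point for all such data with $\mathcal S$ bounded if and only if $\tau\in\{1,\infty\}$.*
2. *Algorithm 1 converges from every starting point for all such data if and only if $\tau=1$.*

*When the respective condition on $\tau$ holds, the limit belongs to $\mathcal S$. When it fails, there is a counterexample with $H_1=H_2=\mathbb R^3$ in which $f=g$ is the projection onto a plane.*

*Proof.* Sufficiency follows from Theorem 1 and Lemma 6. For necessity, Steps 1–4 treat $1<\tau<\infty$, with $\mathcal S$ compact. Step 5 treats $\tau=\infty$ in part 2.

*Step 1. A nonexpansive mapping with a slow rotation.* Choose a positive integer $m$ with $(\tau-1)m>3$. Put $k=\lceil\tau m\rceil-1$ and $l=2k-m-1$. Then
$$m<k<\tau m<l<2k,\qquad 2(k-1)=(m-1)+l. \tag{15}$$
Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and set
$$K=[0,1]\times\Big\{w:|w|\le\frac1{k+l}\Big\},\qquad V(u,w)=\big(u^m,\ (u^l+iu^k)w\big),\qquad c=\frac1{m^2+4}.$$
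At $(u,w)\in K$, the derivative of $V$ in the direction $h=(s,v)$ is
$$V'h=\big(mu^{m-1}s,\ (u^l+iu^k)v+\zeta s\big),\qquad\zeta=(lu^{l-1}+iku^{k-1})w,$$
and $|\zeta|\le u^{k-1}$. Put $E=u^{m-1}s^2+u^l|v|^2$. By (15), $u^{k-1}|s||v|\le E/2$. Therefore
$$\langle V'h,h\rangle\ge mu^{m-1}s^2+u^l|v|^2-u^{k-1}|s||v|\ge E/2,$$
$$\|V'h\|^2\le m^2u^{2m-2}s^2+2(u^{2l}+u^{2k})|v|^2+2u^{2k-2}s^2\le(m^2+4)E.$$
Thus $\|h-cV'h\|\le\|h\|$, and $I-cV$ is nonexpansive on the convex set $K$. It maps $K$ into itself, because $0\le u-cu^m\le1$ and
$$|1-cu^l-icu^k|^2\le1-2c(1-c)u^l\le1.$$
Hence $\Gamma=(I-cV)P_K$ is a semialgebraic nonexpansive mapping of $\mathbb R^3$ into $K$. Its fixed point set is the disc $Z=K\cap\{u=0\}$.

*Step 2. The data.* Take $C=\mathbb R^3$, $T=I$ and $A_i^\nu=M_i^\nu=0$, so that $G^\nu=I$. Take $N=1$ and $B^\nu=(I-\Gamma)/\mu^\nu$, which is $(\mu^\nu/2)$-ism. Finally, let $f(u,w)=g(u,w)=(1,w)$. Then $\mathcal F^\nu=Z$, and $\mathcal S=\{(p,p):p\in Z\}$ is compact.

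Start from $x_1=y_1=(u_1,w_1)\in K$ with $w_1\ne0$. By induction, $x_n=y_n=(u_n,w_n)\in K$. With $c_0=\sigma c$, the iteration reads
$$u_{n+1}=u_n-c_0u_n^m+\eta\alpha_n(1-u_n),\qquad w_{n+1}=(1-c_0u_n^l-ic_0u_n^k)\,w_n. \tag{16}$$

*Step 3. We show that $\sum u_n^l<\infty$ and $\sum u_n^k=\infty$.* Let $j=l-m+1$. If $\alpha_n\le\frac{c_0}2u_n^m$, then $u_{n+1}\le u_n(1-\frac{c_0}2u_n^{m-1})$, and hence $u_{n+1}^j\le u_n^j-\frac{c_0}2u_n^l$.

Otherwise $u_n<(2\alpha_n/c_0)^{1/m}$. In that case $u_n^l=O(\alpha_n^{l/m})$, and
$$u_{n+1}^j\le u_n^j+j\alpha_n(u_n+\alpha_n)^{j-1}=u_n^j+O(\alpha_n^{l/m}).$$
So there is a constant $c_1$ such that, in both cases,
$$u_{n+1}^j\le u_n^j-\tfrac{c_0}2u_n^l+c_1\alpha_n^{l/m}.$$
Since $l/m>\tau$, Lemma 2 gives $\sum u_n^l<\infty$. In particular, $u_n\to0$.

Suppose that $\sum u_n^k<\infty$. Summing the first equation in (16) and using Hölder's inequality, we get
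$$\eta\sum_{r\le n}\alpha_r(1-u_r)\le1+c_0\sum_{r\le n}u_r^m=O(n^{1-m/k}).$$
Since $u_r\to0$, this gives $n\alpha_n\le\sum_{r\le n}\alpha_r=O(n^{1-m/k})$. Thus $\alpha_n=O(n^{-m/k})$ and $\tau\le k/m$, contrary to (15).

*Step 4. The cluster set is a circle.* The factors multiplying $w_n$ in (16) are nonzero, and their squared moduli are $1-O(u_n^l)$. Hence $|w_n|$ tends to some $r_\infty>0$. At step $n$, the argument of $w_n$ decreases by
$$\arctan\frac{c_0u_n^k}{1-c_0u_n^l}.$$
These nonnegative angles tend to zero and have infinite sum. So the cluster set of $\{x_n\}$ is the whole circle $\{(0,w):|w|=r_\infty\}$.

*Step 5. An unbounded sequence when $\tau=\infty$.* Use real coordinates $(u,v,w)$ on $\mathbb R^3$. Let $C$ be the closed convex cone $\{u^2\le vw,\ v\ge0,\ w\ge0\}$, and let $\Pi=\{v=0\}$. Take $T=I$ and $B_i^\nu=A_i^\nu=M_2^\nu=0$. Let $M_1^\nu$ be the normal cone operator of $\Pi$, so that $G^\nu=P_\Pi$. Let $f=g$ map $(u,v,w)$ to $(1,v,w)$.

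Then $\mathcal F^\nu=\{(0,0,w):w\ge0\}$ and $\mathcal S=\{(p,p):p\in\mathcal F^x\}\ne\emptyset$. If $x_1=y_1$, then $x_n=y_n$ and $x_{n+1}=W_{\alpha_n}x_n$, where
$$W_t=\delta I+\sigma P_C+\eta(1-t)P_\Pi+\eta tf=I-\nabla\varphi_t,$$
$$2\varphi_t=\sigma\operatorname{dist}(\cdot,C)^2+\eta(1-t)v^2+\eta t(u-1)^2.$$
For $0<t<1$, the convex function $\varphi_t$ is positive everywhere, yet $\varphi_t(1,1/w,w)\to0$ as $w\to\infty$. It has no minimizer, so $W_t$ has no fixed point. By Lemma 7, $\{x_n\}$ is unbounded. ∎

*Remark 1.* The convergence proofs use semialgebraicity only through stability under first-order definitions and Lemma 5. These hold in every polynomially bounded o-minimal structure on the real field [15]. Theorem 1(3) and Theorem 2 therefore remain true for data definable in any one such structure, for example globally subanalytic data.

## 4. Applications

### 4.1. Split Convex Minimization Problems

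For $i=1,2$ and $\nu\in\{x,y\}$, let $\varphi_i^\nu:H_i\to\mathbb R$ be convex with Lipschitz gradient, and let $\psi_i^\nu$ be proper, convex and lower semicontinuous on $H_i$. Take $A_i^\nu=\nabla\varphi_i^\nu$ and $M_i^\nu=\partial\psi_i^\nu$. These operators are inverse strongly monotone and maximal monotone, respectively [12]. The set $\Omega^\nu$ then consists of the minimizers $x$ of $\varphi_1^\nu+\psi_1^\nu$ for which $Tx$ minimizes $\varphi_2^\nu+\psi_2^\nu$.

**Theorem 3.** *Let $H_1,H_2$ be finite dimensional, and let $C,f,g,B_i^\nu,\varphi_i^\nu,\psi_i^\nu$ be semialgebraic. Assume (C1), $\rho_f\rho_g\le1$ and $\mathcal F^x,\mathcal F^y\ne\emptyset$. Then (3) converges to a point of $\mathcal S$ in each of the following cases:*

1. *$\mathcal S\ne\emptyset$ and $\alpha_n=1/n$;*
2. *$C$ is bounded, $\alpha_n=1/\log(n+2)$, and the other parameters are constant.*

*Proof.* Gradients and subdifferentials of semialgebraic convex functions are semialgebraic. Case 1 follows from Lemma 6 and Theorem 1(2). In case 2, $\mathcal F$ is compact, so $\mathcal S=\operatorname{Fix}(P_{\mathcal F}\Phi)$ is bounded, and it is nonempty by Brouwer's theorem. Apply Theorem 1(3). ∎

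### 4.2. The Split Feasibility Problem

Let $C_i^\nu\subseteq H_1$ and $Q^\nu\subseteq H_2$ be nonempty, closed and convex. Take $C=H_1$, $B_i^\nu=I-P_{C_i^\nu}$ (so that $\beta^\nu=1$), and $A_i^\nu=M_1^\nu=0$. Let $M_2^\nu$ be the normal cone operator of $Q^\nu$. Then
$$G^\nu=I-\gamma^\nu T^*(I-P_{Q^\nu})T,\qquad\mathcal F^\nu=\Big\{x\in\bigcap_iC_i^\nu:Tx\in Q^\nu\Big\}.$$

**Theorem 4.** *Let $H_1,H_2$ be finite dimensional and let the sets $C_i^\nu,Q^\nu$ be semialgebraic. Suppose that $\mathcal F^x$ and $\mathcal F^y$ are nonempty and that the distance between them is attained. Take $f=g=I$ and $\alpha_n=1/n$, and assume (C1). Then $(x_n,y_n)$ converges to a pair in $\mathcal F^x\times\mathcal F^y$ that realizes this distance.*

*Proof.* By the theorem of Cheney and Goldstein [19], $\mathcal S$ is exactly the set of such pairs. Apply Lemma 6 and Theorem 1(2). ∎

With different algorithms, nearest pairs were obtained from projections onto the individual sets by Aharoni, Censor and Jiang [20] for polyhedra, and by Censor, Mansour and Reem [21] for compact convex sets with a unique nearest pair. For semialgebraic sets, Theorem 4 needs no polyhedrality, compactness or uniqueness.

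## 5. Examples

All three examples are verified analytically. The coefficients $\delta,\sigma,\eta$ are constant, $T=I$, $A_i^\nu=M_i^\nu=0$, $N=1$, and (C2) holds.

*Example 1 (summable steps give a wrong limit).* Let $H_1=H_2=C=\mathbb R$, $B^\nu=I$ and $f=g\equiv1$, so that $\mathcal S=\{(0,0)\}$. Let $\mu_n^\nu=\mu_n\in(0,1]$ be summable, and let $x_1\in[0,1]$. Then $x_n\in[0,1]$ and
$$1-x_{n+1}\le(1-\eta\alpha_n)(1-x_n)+\mu_n.$$
Hence $\limsup_n(1-x_n)\le\sum_{n\ge m}\mu_n$ for every $m$. So $x_n\to1\notin\mathcal F^x$.

*Example 2 (three weights on one problem).* In Steps 1 and 2 of the proof of Theorem 2, take $\tau=2$ and $m=4$. This gives
$$V(u,w)=\big(u^4,(u^9+iu^7)w\big),\qquad c=\tfrac1{20},\qquad K=[0,1]\times\{|w|\le\tfrac1{16}\}.$$
Start from $x_1=y_1=(0,\frac1{16})$. The iterates converge for $\alpha_n=1/n$ and for $\alpha_n=1/\log(n+2)$. For the intermediate weights $\alpha_n=1/\sqrt n$, their cluster set is a circle.

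*Example 3 (some regularity is necessary).* Fix any weights satisfying (C2), constant steps $\mu^\nu$, and a starting point. We construct data in $\mathbb R^2$, with $\mathcal S$ nonempty and compact, for which (3) diverges.

Let $C=\mathbb R\times[-1,1]$ and $f(u,w)=g(u,w)=(1,w)$. For $j\ge1$, define the half-planes
$$E_j=\{(u,w):u\le4^{-j}(2+(-1)^jw)\}.$$
Given $c_j\ge0$ with $c_1>0$ and $\sum c_j\le1$, put $B^\nu=(\mu^\nu)^{-1}\sum_jc_j(I-P_{E_j})$. This mapping is $\mu^\nu$-ism. It is a positive multiple of the gradient of $\sum_jc_j\operatorname{dist}(\cdot,E_j)^2$, which vanishes at $0\in C$. Hence $\mathcal F^\nu=C\cap\bigcap_{c_j>0}E_j$.

If $p$ maximizes $u$ over $\mathcal F^\nu$, then $(p,p)\in\mathcal S$. Since $I-\Phi$ is constant on $\mathcal S$, there are no other solutions. In particular, if exactly $c_1,\dots,c_J$ are positive, then $\mathcal F^\nu=C\cap E_J$, and Theorem 1(1) gives
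$$x_n=(u_n,w_n)\to(3\cdot4^{-J},(-1)^J).$$

Each fixed iterate depends continuously on $(c_j)\in\ell^1$, because $\|(I-P_{E_j})x\|\le\|x\|$. Set $c_1=\frac12$ and $n_0=0$, and suppose that $c_1,\dots,c_J$ have been chosen. There are $n_J>n_{J-1}$ and $\varepsilon_J\in(0,1)$ such that $(-1)^Jw_{n_J}>\frac12$ for every admissible continuation with $\sum_{j>J}c_j\le\varepsilon_J$. Put $c_{J+1}=2^{-J-1}\min_{j\le J}\varepsilon_j$.

For the resulting data, $\mathcal S=\{(p,p):p\in\{0\}\times[-1,1]\}$, and $(-1)^Jw_{n_J}>\frac12$ for all $J$. So $\{x_n\}$ diverges.

## 6. Conclusion

1. Under (C1) and (C2), Algorithm 1 converges strongly in all Hilbert spaces when $\rho_f\rho_g<1$.
2. When $\rho_f\rho_g=1$, it converges weakly for solvable problems with a polynomial error bound, provided that the weights are nonincreasing with $\tau=1$. The convergence is strong if $\Phi$ is demicompact.
3. For solvable semialgebraic problems with $\rho_f\rho_g\le1$, and with the other parameters constant, the nonincreasing weights satisfying (C2) that always work are exactly those with $\tau=1$. If $\mathcal S$ is also required to be bounded, they are exactly those with $\tau\in\{1,\infty\}$.
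4. Without a regularity assumption, and with the other parameters constant, no weights satisfying (C2) work for all data, even in the plane with $\mathcal S$ compact.
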